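# Inference in Topic Models Without Condition Numbers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known efficient algorithms for topic inference reach the optimal statistical rate only when the topic matrix is well conditioned. We show that predicting the words of a document drawn from latent Dirichlet allocation needs no assumption on the topic matrix. If the Dirichlet parameters sum to $r$ and the document has $n$ words, we estimate its word distribution to $\ell_1$ error $\widetilde O((r/n)^{1/2-\eta})$, for any fixed $\eta>0$. The exponent $1/2$ is optimal. Our algorithm runs in quasi-polynomial time for all $r$, while exhaustive search is exponential in $r$. A second algorithm runs in polynomial time when $r$ is at most a small power of $n$ and the model has polynomial size. Both mix randomly drawn decoy topics into the document and use them to remove their own bias.

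## 1 Introduction

In a topic model, *inference* is the task of explaining one document by a mixture of known topics. Several versions of it are NP-hard for worst-case documents (Sontag and Roy, 2011). Arora, Ge, Koehler, Ma and Moitra (2016) gave provable algorithms for documents generated by the model. Building on Kleinberg and Sandler (2008), they find the document's $r$ topics with an approximate inverse of the topic matrix, and then maximize the likelihood over those topics.

Their Theorem 5.3 estimates the document's word distribution to error $\widetilde O(\sqrt{r/n})$, and they point out that no condition number appears in this bound. Reaching it, however, takes bounds on two condition numbers, a lower bound on the topic weights, and at least $r^2$ words. We ask whether efficient algorithms need any of these. For documents drawn from latent Dirichlet allocation (LDA; Blei et al., 2003), we show that they need none.

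### 1.1 Setup and Overview

The columns of $A\in\mathbb R^{D\times k}$ are $k$ distributions on $D$ words. LDA draws proportions $x^*\sim\mathrm{Dir}(\alpha_1,\dots,\alpha_k)$ and then $n$ independent words from $Ax^*$. We write $r=\sum_j\alpha_j$ and assume $1\le r\le n$. Up to a logarithm, $r$ bounds the typical number of topics in a document. The algorithm knows $A$ and $\alpha$.

**Proportions vs predictions.** We allow any $A$. It may have zeros, repeated columns, or more topics than words. The vector $x^*$ then need not be identifiable. The vector $Ax^*$, which is the distribution of the document's next word, always is, and it is our target.

**Fast and slow rates.** Searching over all sparse mixtures gives error $\widetilde O(\sqrt{r/n})$ in time $\exp(\widetilde O(r))$. Without a conditioning assumption, the known bounds for greedy fitting and maximum likelihood decay only as $n^{-1/4}$, and they assume bounded density ratios (Li and Barron, 1999; Rakhlin et al., 2005; Dalalyan and Sebbar, 2017). The known $n^{-1/2}$ bounds for efficient estimators assume good conditioning (Arora et al., 2016; Dalalyan and Sebbar, 2017; Bing et al., 2022).

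Sparse regression has a similar gap, and there is evidence that it is inherent for worst-case supports (Zhang et al., 2014; Gupte et al., 2024). Closest to us in spirit, Chandrasekaran, Meka and Stavropoulos (2025) replace assumptions on a regression design by randomness of the support. Their preconditioning method uses about $r^4/\epsilon^4$ samples for root-mean-square error $\epsilon$.

**Main results.** Let $L=\log(nkD)$. The notation $\widetilde O$ hides powers of $L$ whose exponents depend only on $\eta$.

**Theorem 1.1.** *Fix $\eta\in(0,1/2)$. There is an algorithm running in time $\exp(L^{O_\eta(1)})$ that, for every $A$ and $\alpha$, maps an LDA document to a probability vector $\hat x$ with*
$$\mathbb E\|A\hat x-Ax^*\|_1\le\widetilde O\big((r/n)^{1/2-\eta}\big).$$

**Theorem 1.2.** *For every $\eta>0$ there is $c>0$ with the following property. If $r\le n^{c}$ and $k,D\le n^{O(1)}$, then for every $A$ and $\alpha$, expected error $O(n^{-1/2+\eta})$ is attained in polynomial time.*

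So $\widetilde O(r/\epsilon^{2+O(\eta)})$ words suffice for error $\epsilon$, and $\Omega(r/\epsilon^2)$ are necessary (Section 6). If $A$ happens to be well conditioned, the same output recovers the proportions. Multiplying the bounds by the condition numbers $\kappa(A)$ and $\lambda(A)$ of Arora et al. bounds $\|\hat x-x^*\|_1$ and $\|\hat x-x^*\|_\infty$ respectively.

**Decoys and hints.** We can add topics of our own to a document, together with words drawn from them. If these *decoys* come from the prior, they are exchangeable with the real topics. We then hold a document for which a random subset of the topics is known. We call that subset the *hint*.

Suppose an estimator's output hardly depends on which subset is revealed. Then its error is nearly a symmetric function of real topics and decoys. Averaging over the decoys leaves mostly a bias that we can compute and subtract.

The main step is therefore to make an estimator insensitive to its hint. We would like to average it over all hints, but that means adding true topics that we do not know. Instead we try every candidate and let fresh words choose a sparse combination of the resulting changes. A momentum argument shows that this converges while using up only a small part of the hint.

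## 2 Notation and Setup

Operations on vectors, including $\wedge$ (minimum) and $\vee$ (maximum), act coordinatewise, and $\|\cdot\|$ is the Euclidean norm. For a set $W$ of words, $v(W)=\sum_{w\in W}v(w)$. Constants $C$ may depend on $\eta$, and we may assume that $L$ is large.

"With high probability" means with failure probability $(nkD)^{-C}$, for a constant as large as we like. All our estimates and targets have polynomially bounded moments, so these failures are negligible in expectations. We describe algorithms as if they could average exactly over their own coins. Appendix C replaces these averages by sampling.

**Poisson topic models.** Let $\mathcal V$ be a set of $(nkD)^{O(1)}$ nonnegative vectors in $\mathbb R^D$, called *atoms*, each with $\|v\|_1\le1$. Let $\omega$ be a measure on $\mathcal V$ with total mass $\theta\in[1,(nkD)^{O(1)}]$.

A multiset $U\sim\mathrm{PP}(c)$ contains an independent $\mathrm{Poisson}(c\,\omega(v))$ number of copies of each $v$. Copies count as distinct points. Put $P_U=\sum_{v\in U}v$. A *document of rate $\nu$ from $U$* has independent word counts $\mathrm{Poisson}(\nu P_U(w))$. Splitting its words at random gives documents of smaller rates that are independent given $U$.

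**Lemma 2.1.** *Every LDA instance has a Poisson topic model with $\theta=\Theta(rL)$ such that, for $N=3nL/(8r)$, the following holds. Any algorithm that estimates $P_U$, for $U\sim\mathrm{PP}(1)$, to expected $\ell_1$ error $\epsilon\theta$ from a document of rate $N$ yields $\hat x$ with $\mathbb E\|A\hat x-Ax^*\|_1\le\widetilde O(\epsilon+1/n)$. The overhead is polynomial.*

The proof is in Appendix A.

**Thinning.** We use the chaos expansion (Last and Penrose, 2017, Chapters 12 and 18). Let $U$ be a Poisson process with intensity $\omega'$ on a finite set, and let $D_vf(U)=f(U+v)-f(U)$. A square-integrable $f$ is an orthogonal sum $\sum_jI_j(f_j)$, with kernels $f_j(v_1,\dots,v_j)=\mathbb E[D_{v_1}\cdots D_{v_j}f]/j!$. Here
$$\mathbb E\|I_j(f_j)\|^2=j!\!\int\!\|f_j\|^2d\omega'^j,\qquad I_j(f_j)=\sum_{i=0}^j(-1)^{j-i}\binom ji\sum_{J}\int f_j(J,\cdot)\,d\omega'^{j-i},\tag{1}$$
where $J$ ranges over ordered $i$-tuples of distinct points of $U$.

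Let $U'$ keep each point of $U$ independently with probability $\gamma$. Then $\mathbb E[f(U)\mid U']$ has the same kernels as $f$, so the squared norm of its $j$th term is smaller by $\gamma^j$. This and its adjoint give the maximal correlation bounds (compare Dembo et al., 2001)
$$\operatorname{Var}\mathbb E[f(U)\mid U']\le\gamma\operatorname{Var}f(U),\qquad\operatorname{Var}\mathbb E[f(U')\mid U]\le\gamma\operatorname{Var}f(U').\tag{2}$$
The variance of a vector is the sum of the variances of its coordinates.

**Risk.** Fix an upper bound $K$ on the intensities $c$ to be used. Define
$$\mu=K\sum_v\omega(v)v,\qquad s=K\theta+L,\qquad\psi(y)=\sqrt{y+\mu}.$$
We discard words with $\mu(w)=0$. With high probability $|U|\le Cs$.

**Definition 2.2.** Draw $U\sim\mathrm{PP}(c)$ and hide each of its atoms independently with probability $a/c$. Let $S$ be the hidden part and $B=U-S$ the *hint*. An *estimator at $(c,a,\nu)$* receives $B$ and a document of rate $\nu$ from $U$, and outputs a vector $f\ge0$. Its *risk* is $\nu\,\mathbb E\|f-\psi(P_U)\|^2$.

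When $a=c$ there is no hint. The constant estimator $\psi(0)$ has risk at most $\nu s$. If $f$ has risk $\rho$, then by Cauchy–Schwarz $y=(f^2-\mu)_+$ satisfies
$$\mathbb E\|y-P_U\|_1\le3\sqrt{s\rho/\nu}+\rho/\nu.\tag{3}$$
Our plan is to raise $\nu$ from $1$ to $N$ while keeping the risk near $s$.

For decoys $B'\sim\mathrm{PP}(c')$ with $c'\le K$, we write $\Psi(y)=\mathbb E\,\psi(y+P_{B'})$. Jensen's inequality gives
$$\Psi'(y)\ge\frac1{2\sqrt{y+2\mu}}\ge\frac{\psi'(y)}{\sqrt2}.\tag{4}$$
We set $\Psi^{-1}=0$ below $\Psi(0)$. Then $\psi\circ\Psi^{-1}$ is $\sqrt2$-Lipschitz.

## 3 Envelopes and Sparse Corrections

The noise in a word count depends on the unknown intensity $P=P_U$, which can be far from its mean. Our first tool finds the order of magnitude of $P+\mu$ outside a small exceptional mass. It uses no hint. Given a parameter $\Lambda\in[L^5,nkD]$, put
$$I=\lceil1/\eta\rceil,\qquad\Lambda_*=\Lambda^{2I+2},\qquad\xi=\Lambda^{2I+4}sN^\eta.$$

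**Lemma 3.1 (Envelope).** *Given a document of rate $\nu\le N$ from $U\sim\mathrm{PP}(c)$, where $c\le K$, we can compute in time $(nkD)^{O(L/\log\Lambda)}$ a vector $b\ge\mu$ such that, with high probability,*
$$\nu\|(P-b)_+\|_1\le\xi,\qquad\nu\|(b/\Lambda_*-P-\mu)_+\|_1\le\xi.\tag{5}$$

Given $b$, we can estimate $p=(P\wedge b)/\sqrt b$ in place of $\psi(P)$. To pass between the two, define
$$\sigma(f)=\frac{(f^2-\mu)_+\wedge b}{\sqrt b},\qquad\varphi(z)=\sqrt{(z\sqrt b+\mu)\vee(b/\Lambda_*)}.$$
The map $\sigma$ is $\sqrt8$-Lipschitz, and $\sigma(\psi(P))=p$. The map $\varphi$ is $\sqrt{\Lambda_*}$-Lipschitz. Since $(\sqrt x-\sqrt y)^2\le|x-y|$, (5) gives
$$\nu\|\varphi(p)-\psi(P)\|^2\le2\xi.\tag{6}$$

Our second tool improves an estimate by a sparse combination of given vectors. Let $g_w:\mathbb R\to[0,\sqrt{b(w)}]$ be known, nondecreasing and $1$-Lipschitz, and suppose $g(e^*)=p$. Define the convex loss
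$$\mathcal L(e)=2\nu\sum_w\int_{e^*(w)}^{e(w)}\big(g_w(y)-p(w)\big)\,dy.$$
Coordinate by coordinate, we have
$$\nu\|g(e)-p\|^2\le\mathcal L(e)\le\nu\|e-e^*\|^2,\qquad|\mathcal L(e)-\mathcal L(e')|\le2\nu\big\|\sqrt b\,(e-e')\big\|_1.\tag{7}$$

**Lemma 3.2 (Fit).** *Fix $P$ and $b$ with $\nu\|(P-b)_+\|_1\le\xi$. Fix a vector $e_0$ and a polynomial-size dictionary of vectors $u$ with $|u|\le H\sqrt b$, where $H\ge1$. From a fresh document of rate $\nu$, we can compute in polynomial time a vector $z\in[0,\sqrt b]$ such that, for every $\delta=\sum_u\beta_uu$ with polynomially bounded coefficients,*
$$\nu\,\mathbb E\|z-p\|^2\le\mathcal L(e_0+\delta)+CHL\sum_u|\beta_u|\big(\sqrt\nu\|u\|+1\big)+4\sqrt{\xi\nu}\,\|\delta\|+2\nu\Big\|\frac{(P-b)_+\,\delta}{\sqrt b}\Big\|_1+1.$$

The leading constant is $1$, and the dictionary may be arbitrarily ill conditioned. Both lemmas are proved in Appendix B.

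## 4 Prediction Guarantees in the $\ell_1$-Norm

By Lemma 2.1, the following theorem implies Theorem 1.1.

**Theorem 4.1.** *In any Poisson topic model, given a document of rate $N\in[1,nL]$ from $U\sim\mathrm{PP}(1)$, we can compute in time $\exp(L^{O_\eta(1)})$ a vector $y$ with $\mathbb E\|y-P_U\|_1\le\widetilde O(\theta N^{-1/2+\eta})$.*

Throughout this section $\Lambda=L^5$. We fix an integer $G=\widetilde O(1)$ later, and put
$$m=2GL,\qquad t=\frac1{4GL^2},\qquad\text{so that}\quad 2tm=\frac1L,\quad tm^2=G.$$
The proof alternates two steps. The first makes an estimator insensitive to its hint.

**Lemma 4.2.** *Let $f$ have risk at most $\rho$ at $(c,a,\nu)$, where $a<c$. Define $a'$ by $\frac{a'}{c-a'}=e^{-1/L}\frac a{c-a}$. Then Algorithm 1 is an estimator $f'$ at $(c,a',3\nu)$ with*
$$\nu\,\mathbb E\|f'-\psi(P_U)\|^2\le\rho',\qquad\nu\,\mathbb E\big\|\mathbb E[f'\mid U,S]-\mathbb E[f'\mid U]\big\|^2\le\rho'/G,$$
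*where $\rho'=C\Lambda_*(\rho+m^4L^2\xi)$.*

Let $\pi_0=a/c>\pi_1>\dots>\pi_m=a'/c$ be the probabilities whose odds fall by a factor $e^{-2t}$ at each step. At step $i$, each atom is hidden with probability $\pi_i$. The operator $T$ at step $i$ averages a function of the hint after deleting each atom of the hint with probability $(\pi_{i-1}-\pi_i)/(1-\pi_i)$.

> **Algorithm 1 (Hint removal).**
>
> **Input:** a document of rate $3\nu$ and a hint.
>
> 1. Split the document into $Y_{\rm env},Y_0$ of rate $\nu$ and $Y_1,\dots,Y_m$ of rate $\nu/m$. Compute the envelope $b$ from $Y_{\rm env}$.
> 2. For an arbitrary multiset $B$, define $z_0(B)=\sigma(f(Y_0,B))$ and $Z_0(B)=0$.
> 3. For $i=1,\dots,m$, define $\tilde z_i=Tz_{i-1}$ and $Z_i=T(Z_{i-1}+z_{i-1})$. Let $z_i(B)$ be the output of Lemma 3.2 on $Y_i$. Here $e_0=\tilde z_i(B)$, the link $g$ clips to $[0,\sqrt b]$, and the dictionary is
> $$\{Z_i(B)-Z_i(B+v):v\in\mathcal V\}\cup\{Z_i(B)-Z_i(B-v):v\in B\}.$$
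>
> **Output:** $\varphi(Z_m/m)$, evaluated recursively at the given hint.

*Proof of Lemma 4.2.* Condition on $U$, $b$ and $Y_0$. We may assume that $|U|\le Cs$ and that (5) holds. The vector $p$ is now fixed, and in particular it does not depend on $S$.

View the quantities of step $i$ as functions of $S\subseteq U$ under the $\pi_i$-biased measure. For such functions write
$$\langle h,h'\rangle=\frac\nu m\,\mathbb E[h\cdot h'],\qquad\|h\|_*^2=\langle h,h\rangle,$$
where the expectation is over $S$ and $Y_1,\dots,Y_m$. Define
$$\mathcal Nh(S)=\sum_{v\in S}(1-\pi_i)\big(h(S)-h(S-v)\big)+\sum_{v\in U-S}\pi_i\big(h(S)-h(S+v)\big).$$
In the orthonormal biased Fourier bases, $\mathcal N$ multiplies a coefficient of degree $j$ by $j$. The operator $T$ multiplies it by $e^{-tj}$, because one atom's hidden indicators at consecutive steps have correlation $e^{-t}$. Put
$$E_i=\|z_i-p\|_*^2,\qquad\tilde E_i=\|\tilde z_i-p\|_*^2,\qquad Q_i=\langle Z_i,\mathcal NZ_i\rangle.$$
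We will show that $E_i+\frac t2Q_i$ almost never increases. This is a Lyapunov function of the kind used for momentum methods (Polyak, 1964; Nesterov, 1983).

*The fit.* The algorithm cannot compute $\delta=-\frac t2\mathcal NZ_i(S)$. But $\delta$ is a combination of at most $|U|$ dictionary vectors, so Lemma 3.2 applies to it, with rate $\nu/m$, $H=m$ and $e^*=p$. We average that bound over $S$ and treat its terms in turn.

- By (7) and $\langle\mathcal NZ_i,p\rangle=0$, the first term is at most $\tilde E_i-t\langle\mathcal NZ_i,\tilde z_i\rangle+\frac{t^2}4\|\mathcal NZ_i\|_*^2$.
- The squared differences appearing in $\mathcal NZ_i$, summed with their weights, have mean $2Q_i\le2\|\mathcal NZ_i\|_*^2$. By Cauchy–Schwarz, the second and third terms total at most $C(mL\sqrt s+\sqrt\xi)\,t\|\mathcal NZ_i\|_*+CmLs$. This is at most $\frac{t^2}4\|\mathcal NZ_i\|_*^2+Cm^2L^2\xi$.
- The operator $t\mathcal NT$ is an $L^2$ contraction, and $0\le Z_{i-1}+z_{i-1}\le m\sqrt b$. Hence $\mathbb E|\delta|\le m\sqrt b$ in every coordinate, and the fourth term is at most $2m\xi$.

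With $\xi'=Cm^2L^2\xi$, we obtain
$$E_i\le\tilde E_i-t\langle\mathcal NZ_i,\tilde z_i\rangle+\tfrac{t^2}2\|\mathcal NZ_i\|_*^2+\xi'.\tag{8}$$

*The momentum.* Let $x$ and $\zeta$ be corresponding Fourier coefficients of $Z_{i-1}$ and $z_{i-1}$, of degree $j$, and let $q=e^{-tj}$. The coefficients of $Z_i$ and $\tilde z_i$ are $q(x+\zeta)$ and $q\zeta$. In the following sums over coefficients we suppress the factor $\nu/m$ and the expectation. Define $\Delta=\sum j(1-q^2)\|x\|^2$, and note that
$$E_{i-1}-\tilde E_i=\sum(1-q^2)\|\zeta\|^2\ge0.$$
From $\|x+\zeta\|^2\le\|x\|^2+2(x+\zeta)\cdot\zeta$ we get
$$Q_i\le Q_{i-1}-\Delta+2\langle\mathcal NZ_i,\tilde z_i\rangle.\tag{9}$$
Since $e^y-1\ge\max(y,y^2/2)$ for $y\ge0$, both $2tjq^2$ and $2t^2j^2q^2$ are at most $1-q^2$. Therefore
$$t^2\|\mathcal NZ_i\|_*^2\le\sum2t^2j^2q^2\big(\|x\|^2+\|\zeta\|^2\big)\le t\Delta+E_{i-1}-\tilde E_i.\tag{10}$$
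Add $t/2$ times (9) to (8), and apply (10). The inner products cancel, and so do the multiples of $\Delta$. This leaves
$$E_i+\tfrac t2Q_i\le E_{i-1}+\tfrac t2Q_{i-1}+\xi'.$$

*The output.* It follows that every $E_i$, and also $\frac t2Q_m$, is at most $E_0+m\xi'$. The function $Z_m/m$ is an average of conditional expectations of $z_0,\dots,z_{m-1}$. Hence $\|Z_m/m-p\|_*^2\le E_0+m\xi'$. Its variance over $S$, in the same norm, is at most
$$Q_m/m^2\le2(E_0+m\xi')/G.$$
Now remove the conditioning. The properties of $\sigma$ give $m\,\mathbb EE_0\le8\rho$. The Lipschitz bound for $\varphi$ and (6) give the first claim. The Lipschitz bound and Jensen's inequality give the second, since the document is independent of $S$ given $U$. ∎

The second step turns this insensitivity into accuracy on longer documents.

**Lemma 4.3.** *If $a'\le\min(3,c-G)$, then the estimator $f'$ of Lemma 4.2 yields an estimator at $(c-G,a',3G\nu)$ with risk at most $54\rho'$.*

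*Proof.* We are given a hint $B\sim\mathrm{PP}(c-G-a')$ and a document from $S+B$, where $S\sim\mathrm{PP}(a')$ is independent of $B$. Keep each word with probability $1/G$. Draw decoys $B'\sim\mathrm{PP}(G)$, add a document of rate $3\nu$ from them, and run $f'$ with hint $B+B'$. This input has exactly the distribution for which $f'$ was designed, with $U=S+B+B'$.

Let $\bar f$ be the output averaged over all these random choices. Put
$$e=\bar f-\Psi(P_{S+B}),\qquad h(B)=\mathbb E[e\mid B].$$
We can compute $h(B)$ by simulating $S$ and the document. Our estimator is $\psi(\Psi^{-1}(\bar f-h(B)))$. By (4), its squared error is at most $2\|e-h(B)\|^2$. Moreover
$$\mathbb E\|e-h(B)\|^2=\mathbb E\operatorname{Var}(e\mid S,B)+\mathbb E\operatorname{Var}\big(\mathbb E[e\mid S,B]\ \big|\ B\big).$$

By (2) applied to the words, and Jensen's inequality, the first term is at most $\rho'/(G\nu)$.

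For the second term, write $\mathbb E[f'\mid U,S]-\psi(P_U)=d_0(U)+d_1(U,S)$, where $d_0$ is the mean of the left side given $U$. Lemma 4.2 gives $\mathbb E\|d_0\|^2\le\rho'/\nu$ and $\mathbb E\|d_1\|^2\le\rho'/(G\nu)$. We have $\mathbb E[e\mid S,B]=\mathbb E_{B'}[d_0+d_1]$. Given $B$, the vector $d_0$ depends only on $S+B'$, and $S$ is a thinning of $S+B'$ with $\gamma\le3/G$. By (2), the second term is at most $(2\cdot3+2)\rho'/(G\nu)$.

The risk is therefore at most $3G\nu\cdot2\cdot9\rho'/(G\nu)=54\rho'$. ∎

*Proof of Theorem 4.1.* Together, the two lemmas multiply the rate by $3G$ and turn risk $\rho$ into $C_1\Lambda_*(\rho+m^4L^2\xi)$, where $C_1$ does not depend on $G$. Choose
$$G=\lceil(C_1\Lambda_*)^{1/\eta}\rceil,\qquad F=\lceil\log N/\log3G\rceil\le L.$$
For $0\le l\le F$, let $c_l=1+(F-l)G$ and $\nu_l=N(3G)^{l-F}$. Take $K=c_0=\widetilde O(1)$.

Set $a_F=1$, and define $a_l$ backwards by $\frac{a_l}{c_l-a_l}=e^{1/L}\frac{a_{l+1}}{c_l-a_{l+1}}$. Then $a_l<c_l$ for $l<F$. Also $a_l\le e^{1/L}a_{l+1}$, so every $a_l$ is below $3$. The lemmas therefore lead from $(c_l,a_l,\nu_l)$ to $(c_{l+1},a_{l+1},\nu_{l+1})$.

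Since $\nu_0\le1$, the constant estimator starts the recursion with risk at most $s$. We end at $(1,1,N)$, where there is no hint, with risk at most
$$2G^{\eta F}(s+m^4L^2\xi)=\widetilde O(\theta N^{2\eta}).$$
The error bound follows from (3).

The recursion has depth $O(Fm)=\widetilde O(1)$. Each call makes polynomially many further calls and computes at most one envelope. This gives the running time. ∎

**Remark.** Theorem 1.1 also holds if the document has exactly $r$ topics, drawn independently from a known distribution, with uniformly random proportions. Up to repeated topics, this includes the uniform sparse prior in the experiments of Arora et al. In Appendix A, give the topics independent exponential weights, and add $\mathrm{Poisson}(r)$ decoys. The law of $r+\mathrm{Poisson}(r)$ has bounded density with respect to $\mathrm{Poisson}(2r)$, so Theorem 4.1 applies with the loss of a constant factor. Then subtract the decoys from the estimate.

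## 5 Polynomial Time for Documents with Few Topics

When $r$ is small, we can afford so many decoys that the bias becomes nearly a polynomial of constant degree in the real topics. Its terms can be tabulated, and hints are no longer needed.

Assume $\eta<1/2$ and $k,D\le n^{O(1)}$. In this section put
$$F=\lceil1/\eta\rceil,\quad G=N^{1/F},\quad\Lambda=N^{\eta^3},\quad\theta_l=N^{\eta2^{-l}},\quad K=\theta_0/\theta.$$
If $r\le n^{\eta2^{-F}/4}$, then for large $n$ we have $\theta\le\theta_F$ and $\Lambda\ge L^5$, and Lemma 3.1 takes polynomial time. A *level-$l$ estimator* is an estimator without hints at intensity $\theta_l/\theta$ and rate $G^l$.

**Lemma 5.1.** *A level-$l$ estimator with risk $\rho$ yields a level-$(l+1)$ estimator with risk at most $C\Lambda_*(\rho+G^4L^2\xi)$, using polynomially many calls.*

*Proof.* Let $f$ be the given estimator. Write $\nu=G^l$, $\nu'=G\nu/3$ and $\theta'=\theta_{l+1}$, so that $\theta_l=\theta'^2$. Let $S$ be the unknown multiset. Split the document into three parts of rate $\nu'$, and compute an envelope $b$ from the first.

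Thin the second part to rate $\nu$. Add decoys $B'$, with their words, to bring the expected number of atoms to $\theta_l$. Let $\bar f$ be the average output of $f$ on this input. By (2),
$$\nu'\,\mathbb E\operatorname{Var}(\bar f\mid S)\le\rho.$$

The bias $h(S)=\Psi(P_S)-\mathbb E[\bar f\mid S]$ is the conditional expectation of a function of $S+B'$ whose mean square is at most $\rho/\nu$. Here the thinning parameter is $1/\theta'$. So the chaos expansion of $h$ satisfies
$$\sum_j\theta'^j\,\mathbb E\|I_j(h_j)\|^2\le\rho/\nu.\tag{11}$$
Let $d=O_\eta(1)$ be the largest integer with $\theta'^d\le G$. The terms of degree above $d$ have total mean square at most $\rho/\nu'$.

By (1), the remaining terms add up to $\sum_Ju_J$. The sum is over ordered tuples $J$ of at most $d$ distinct points of $S$, and $u_J$ depends only on the atoms in $J$. We tabulate $u_J$ for all tuples over $\mathcal V$ by simulation.

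Let $M$ be the number of these tuples in $S$, and let $\Sigma=\nu'\sum_J\|u_J\|^2$. Then $\mathbb EM\le CG$. By Cauchy–Schwarz, integrating out $j-i$ arguments of $h_j$ multiplies its squared $L^2$ norm by at most $\theta'^{j-i}$. So (11) gives $\mathbb E\Sigma\le CG\rho$.

Apply Lemma 3.2 to the third part with
$$g(e)=\frac{\Psi^{-1}(e/4)\wedge b}{\sqrt b},\qquad e_0=4\bar f,\qquad e^*=4\Psi(P_S).$$
By (4) and $b\ge\mu$, this link is $1$-Lipschitz. The dictionary consists of the vectors $4u_J$ clipped to $[-G\sqrt b,G\sqrt b]$, so $H=G$. Let $\delta$ be their sum over the tuples in $S$.

By (7), clipping changes the loss by at most $C\Sigma/G$. Hence $\mathbb E\,\mathcal L(e_0+\delta)\le C\rho$. The other terms of Lemma 3.2 total at most
$$CGL\big(\sqrt{M\Sigma}+M\big)+C\sqrt{\xi M\Sigma}+2GM\xi+1,$$
whose mean is at most $C(\rho+G^4L^2\xi)$. We output $\varphi(z)$ and apply (6). ∎

*Proof of Theorem 1.2.* Start from the constant estimator and apply Lemma 5.1 $F$ times. Each of $\Lambda_*^F$, $G$, $s$ and $\xi$ is $N^{O(\eta)}$, with an absolute constant in the exponent. So the final risk is $N^{O(\eta)}$.

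Pad the document with decoys to reach $\theta_F$, run the level-$F$ estimator, and subtract the padding from the vector $y$ in (3). The error is $N^{-1/2+O(\eta)}$. The recursion has constant depth, so the time is polynomial. Lemma 2.1 and a rescaling of $\eta$ finish the proof. ∎

## 6 Sample Complexity Lower Bound

A standard calculation shows that the exponent $1/2$ cannot be improved.

**Proposition 6.1.** *Let $n\ge r\ge2$ be integers, let $r$ divide $k$, and let $\alpha_j=r/k$. There is a matrix $A$ for which every estimator of $Ax^*$ has expected $\ell_1$ error $\Omega(\sqrt{r/n})$.*

*Proof.* Use $r$ words, and make each one the only word of $k/r$ topics. Then $Ax^*$ is uniform on the simplex. If word $w$ occurs $n_w$ times, the posterior of $(Ax^*)_w$ is $\mathrm{Beta}(n_w+1,\,n-n_w+r-1)$.

With constant probability, $n_w+1\ge n/(4r)$ and $n_w\le3n/4$. The posterior standard deviation is then $\Omega(1/\sqrt{rn})$. The posterior is log-concave, so its mean distance from any point is at least of this order. Sum over the $r$ words. ∎

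## 7 Conclusion

For documents drawn from LDA, nearly optimal prediction needs neither a condition number nor a search over supports. The randomness of the topics takes the place of assumptions on the matrix.

The results have limits. The algorithms need to know the prior, their exponents are far too large for practice, and they do not sample the posterior of $x^*$. It remains open whether Theorem 1.1 holds in polynomial time for every $r$, and whether it holds with $\eta=0$.

## A Missing Proof in Section 2

*Proof of Lemma 2.1.* Draw $\Gamma\sim\mathrm{Gamma}(r)$ independently of the document. The coordinates of $\Gamma x^*$ are independent $\mathrm{Gamma}(\alpha_j)$ variables. The $j$th one is therefore the sum of the points of a Poisson process with intensity $\alpha_ju^{-1}e^{-u}du$.

Keep the points in $[(nkD)^{-3},3L]$ and round them down to multiples of $(nkD)^{-3}$. Map a point $u$ of topic $j$ to the atom $uA_j/(3L)$. This defines a Poisson topic model with $\theta=\Theta(rL)$, and a multiset $U\sim\mathrm{PP}(1)$ with
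$$\mathbb E\|\Gamma Ax^*-3LP_U\|_1\le\widetilde O(rn^{-3}).$$

Now read $\mathrm{Poisson}(\Gamma n/8r)$ independent words from $Ax^*$. They can be coupled to equal a document of rate $N$ from $U$, except with probability $\widetilde O(n^{-2})$. Given an estimate $y$ of $P_U$, let $\hat x$ minimize $\|Ax-3Ly/\Gamma\|_1$ over the simplex. This is a linear program, and it at most doubles the distance to $Ax^*$.

We redraw $\Gamma$ until it lies in $[r/2,4r]$. This event has probability at least $1/4$ and is independent of $x^*$. Conditioning on it therefore keeps the law of $x^*$, and multiplies expected errors by at most $4$. On this event we need more than $n$ words with probability only $e^{-\Omega(n)}$. The expected error is $O(L\epsilon\theta/r)+\widetilde O(1/n)$. ∎

## B Missing Proofs in Section 3

We use the following Chernoff bound. If $X$ is a compound Poisson sum with jumps in $[0,a]$, then with probability at least $1-2e^{-\tau}$,
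$$\tfrac12\mathbb EX-\tau a\le X\le2\,\mathbb EX+\tau a.\tag{12}$$

### B.1 Proof of Lemma 3.1

Multiply the atoms, $P$ and $\mu$ by $\nu$, so that they measure expected counts. Let $d=\lceil CL/\log\Lambda\rceil$ and $\tau=C'dL$, with large constants. Then $16\tau\le\sqrt\Lambda$.

For an atom $v$ and a multiset $J$ of at most $d$ atoms, let
$$W(v,J)=\{w:v(w)>\Lambda(\mu+P_J)(w)\}.$$
Call $v$ *plausible* if, for every such $J$, the document has at least $v(W)/2-\tau$ words in $W=W(v,J)$. We can list the plausible atoms in the stated time. Our choice of $\tau$ allows a union bound in (12) over all pairs $(v,J)$.

**Claim.** *With high probability:*

1. *Every atom of $U$ is plausible.*
2. *$P+\mu\le\Lambda(\mu\vee\max_{v\in U}v)$.*
3. *Every plausible $v$ has mass at most $8\tau$ on $\{v>\Lambda(P+\mu)\}$.*

*Proof.* Part 1 is (12) for the word counts, given $U$. For part 2, fix a word $w$ and a value $a\in\{v(w):v\in\mathcal V\}$. Apply (12) to the sum of $v(w)$ over the atoms of $U$ with $v(w)\le a$, and take a union bound.

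For part 3, fix $v$. Call $v'$ *large for $J$* if $v'(W)>v(W)/\sqrt\Lambda$, where $W=W(v,J)$. Since $\mu(W)\le v(W)/\Lambda$, the large atoms have total intensity at most $\Lambda^{-1/2}$.

Start from $J=\emptyset$, and keep adding an atom of $U-J$ that is large for the current $J$. The expected number of such sequences of length $d$ in $U$ is at most $\Lambda^{-d/2}$. So with high probability, for every $v$, the process stops at some $J\subseteq U$ with $|J|<d$. Apply (12) to the atoms that are not large for $J$. This gives
$$P(W)\le P_J(W)+2\mu(W)+\tau v(W)/\sqrt\Lambda\le v(W)/8.$$
By (12) again, the document has at most $v(W)/4+\tau$ words in $W$. If $v$ is plausible, it follows that $v(W)\le8\tau$. Finally, $W$ contains $\{v>\Lambda(P+\mu)\}$. ∎

Let $\gamma_i=\nu N^{-i\eta}+16\tau$, and start from $h=\mu$. In round $i=1,\dots,I$, as long as some plausible $v$ has mass more than $\gamma_i$ on $\{v>\Lambda^{2i}h\}$, replace $h$ by $h\vee v$. No atom is chosen twice. Output $b=\Lambda^{2I+1}h$.

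Let $h_i$ be the vector after round $i$, and let $V_i=\{\max_{v\in U}v>\Lambda^{2i}h_i\}$. By part 1, each atom $v\in U$ has mass at most $\gamma_i$ on $\{v>\Lambda^{2i}h_i\}$. This also holds for $i=0$, since $\gamma_0\ge\nu$. By part 2,
$$(P+\mu)(V_i)\le\Lambda|U|\gamma_i,\qquad P+\mu\le\Lambda^{2i+1}h_i\ \text{ outside }V_i.\tag{13}$$
Taking $i=I$ proves the first bound in (5).

For the second bound we count the steps of round $i+1$. By part 3, a chosen atom $v$ has mass at least $\gamma_{i+1}/2$ on words where
$$\Lambda^{2i+2}h<v\le\Lambda(P+\mu).$$
By (13), these words lie in $V_i$. So the step increases the mass of $h\wedge\Lambda(P+\mu)$ on $V_i$ by at least $\gamma_{i+1}/4$. That mass never exceeds $\Lambda^2|U|\gamma_i$. Hence the round has at most $4\Lambda^2|U|N^\eta$ steps.

By part 3, each step adds at most $8\tau$ to $\|(h-\Lambda(P+\mu))_+\|_1$. Since $b/\Lambda_*=h/\Lambda$, the second bound in (5) follows. ∎

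### B.2 Proof of Lemma 3.2

This is the usual slow-rate argument for the Lasso, with trimming. Regard the document as a union of *clean* words of intensity $\nu(P\wedge b)$ and *excess* words of intensity $\nu(P-b)_+$. With high probability there are at most $3\xi$ excess words.

Up to an additive constant, $\mathcal L(e_0+\delta)$ is a known convex function of $\delta$ minus $2\nu\,\delta\cdot p$. Define $\widehat{\mathcal L}(\delta)$ by replacing $\nu\,\delta\cdot p$ with the minimum of $\sum_i(\delta/\sqrt b)(w_i)$ over all ways of omitting at most $3\xi$ words of the document. This function is convex and can be evaluated by sorting.

Let $\Pi(\beta)=CHL\sum_u|\beta_u|(\sqrt\nu\|u\|+1)$. We minimize $\widehat{\mathcal L}+\Pi$ over a polynomially bounded box of coefficients, and output $z=g(e_0+\hat\delta)$.

The sum of $u/\sqrt b$ over the clean words has mean $\nu\,u\cdot p$, variance at most $\nu\|u\|^2$, and terms bounded by $H$. Apply Bernstein's inequality to each $u$. With high probability, for all $\beta$, the sum of $\delta/\sqrt b$ over the clean words is within $\Pi(\beta)/2$ of $\nu\,\delta\cdot p$.

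Omitting exactly the excess words is allowed. Therefore
$$\mathcal L(e_0+\hat\delta)\le\widehat{\mathcal L}(\hat\delta)+\Pi(\hat\beta)\le\widehat{\mathcal L}(\delta)+\Pi(\beta).$$
In the other direction, Cauchy–Schwarz on the omitted clean words gives
$$\widehat{\mathcal L}(\delta)\le\mathcal L(e_0+\delta)+\Pi(\beta)+2\sum_{\rm excess}\frac{|\delta|}{\sqrt b}(w_i)+2\Big(3\xi\sum_{\rm clean}\frac{\delta^2}b(w_i)\Big)^{1/2}.$$
Take expectations and apply (7). ∎

## C Replacing Averages by Samples

Every average in our algorithms is the mean of a polynomially bounded vector that we can sample. We replace it by the mean of $(nkD)^{C}$ independent runs. By Hoeffding's inequality, with high probability this is accurate to any chosen inverse polynomial, relative to the range of each coordinate.

The errors do not compound through the recursion. In Algorithm 1, define $z_i(B)$ to be the exact mean of the sampled procedure, with the split document held fixed. Define $\tilde z_i$ and $Z_i$ exactly from these means. The call to Lemma 3.2 then receives $e_0$ and its dictionary with inverse-polynomial errors that are independent of $Y_i$. This changes its bound by at most $1$. By Jensen's inequality the mean output satisfies the same bound, so (8) still holds. The rest of the proof concerns only the exact means.

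Lemmas 4.2, 4.3 and 5.1 accept an arbitrary randomized estimator as input. The quantities $\bar f$, $h(B)$, $u_J$ and $\Psi$ enter through Lipschitz maps, so sampling them adds at most $1$ to the risk at each level. The convex programs need only inverse-polynomial accuracy.
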